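# Sharp limits on the autoregressive order in the sieve bootstrap for trend smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sieve bootstrap for a kernel trend estimate fits an autoregression to the residuals from an oversmoothed pilot estimate with bandwidth $\tilde h$. We determine how the bias of the pilot limits the order of this autoregression. We assume AR($\infty$) noise with i.i.d. innovations and four moments, a nonlinear twice continuously differentiable trend, and Yule–Walker fitting. Among diverging orders $p\le(n/\tilde h^3)^{1/2}$, data-driven or not, the bootstrap is consistent if and only if $p\tilde h^4\to0$. The known sufficient condition requires $p\tilde h\to0$.

When AIC searches between $n^{1/2}$ and $(n/\tilde h^3)^{1/2}$ lags, consistency breaks down at an explicit multiple of $\tilde h=n^{-1/8}$. With the customary pilot $\tilde h\asymp n^{-1/9}$, the confidence intervals are then too long by a factor of order $n^{1/18}$. We also give a counterexample, with Gaussian white noise, to the conjectured second order accuracy of the Studentized procedure.

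## 1. Introduction.

Suppose that we observe

$$Y_t=m(t/n)+Z_t,\qquad t=1,\dots,n,\tag{1.1}$$

with a smooth trend $m$ and stationary noise $Z_t$. Bühlmann (1998), cited below as [B], introduced a sieve bootstrap for a kernel estimate of $m$ with bandwidth $h\asymp n^{-1/5}$. It relies on a pilot estimate with bandwidth $\tilde h\gg h$, which serves both as the trend of the bootstrap series and as the source of the residuals. Consistency is proved in [B] for autoregressive orders satisfying

$$p\to\infty,\qquad p=o\big(\min\{(n/\log n)^{1/4},(n\tilde h)^{1/4},\tilde h^{-1}\}\big).\tag{1.2}$$

The suggested tuning is $\tilde h\asymp n^{-1/9}$ [cf. Härdle and Marron (1991)], with $p$ chosen by AIC from a growing range $[0,C_n]$. For the range, [B] points to the condition $C_n=o(n^{1/2})$ of Shibata (1980) and proposes $10\log_{10}n$ for practical use.

We ask how far (1.2) can be relaxed and whether AIC respects the true limit. The pilot bias adds nearly the same amount, of order $\tilde h^4$, to every residual autocovariance. Let $\beta$ be this amount divided by the long run variance of the noise. Under the assumptions of Section 2, and for orders up to $(n/\tilde h^3)^{1/2}$, we obtain three results.

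**Result 1.** For diverging orders, the bootstrap is consistent exactly when $p\beta\to0$. For $\tilde h\asymp n^{-1/9}$ this enlarges the admissible orders from $o(n^{1/9})$ to $o(n^{4/9})$, and no further. Past this point we identify the bootstrap limit. Its standard deviation is inflated by the factor $1+p\beta$, until a second transition at $p\asymp(nh/\beta)^{1/2}$.

**Result 2.** Let $\nu$ be the number of residuals. If AIC searches at least $\sqrt\nu$ lags, its choice $\hat p$ satisfies $1+\hat p\beta\sim\max(1,\sqrt\nu\beta)$. The critical pilot bandwidth is therefore of order $n^{-1/8}$, and $n^{-1/9}$ is on the wrong side of it. With that pilot the failure also occurs for some ranges $C_n=o(n^{1/2})$, and also for BIC. The logarithmic range is asymptotically safe, but it exceeds $\sqrt\nu$ at the sample sizes used in [B].

**Result 3.** The second order accuracy indicated in [B] depends on Edgeworth expansions whose proof is left open there. One of them is false in general under (1.2), even for Gaussian white noise, and so is the conclusion drawn from them.

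The closest earlier work is the following. Friedrich, Smeekes and Urbain (2020) impose the analogue of $p\tilde h^4\to0$, among other sufficient conditions, on the block length of a wild bootstrap. Nagler, Brock and Palm (2026) note that trend bias makes a multiplier bootstrap conservative. Neither method fits an autoregression to the data. Friedrich and Lin (2024) extend the method of [B] to time-varying coefficients. Demetrescu and Hassler (2016) and Demetrescu and Hosseinkouchack (2022) show that long autoregressions react to neglected mean changes of fixed size with a spurious peak at frequency zero. The idea of treating a neglected mean as a rank-one perturbation comes from that line of work. In our problem the perturbation vanishes, and the questions are the critical scale, the bootstrap law and the selected order.

The classical theory of long autoregressions [cf. Berk (1974), Shibata (1980) and An, Chen and Hannan (1982)] assumes at least $p=o(n^{1/2})$, which stops short of the AIC transition. To pass it we use $L^q$ bounds for Fourier projections, a device from the theory of orthogonal polynomials [cf. Denisov and Rush (2017)].

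Section 2 specifies the procedure and Section 3 states the theorems. Section 4 treats confidence intervals, and Section 5 compares our formulas with the simulations in [B]. The proofs are in Section 6.

## 2. The model and the bootstrap scheme.

Let $L$ be the backshift operator, and assume $\Phi(L)Z_t=\varepsilon_t$, where $\Phi(z)=\sum_{j\ge0}\phi_jz^j$ and $\phi_0=1$. Put $N=nh$ and

$$\hat m(x)=N^{-1}\sum_{t=1}^nK\Big(\frac{x-t/n}{h}\Big)Y_t .$$

The pilot $\tilde m$ is the same smoother with bandwidth $\tilde h$. Fix $0<\delta<1/2$. The following assumptions hold throughout.

**(A1)** The $\varepsilon_t$ are i.i.d. with mean zero, variance $\sigma^2>0$ and $E\varepsilon_t^4<\infty$.

**(A2)** $\Phi$ has no zeros in $|z|\le1$, and $\sum_jj|\phi_j|<\infty$.

**(K)** The functions $m,m',m''$ are continuous and bounded on $(0,1)$. The kernel $K$ is a symmetric, compactly supported $C^2$ probability density. Further, $h\sim\text{const.}\,n^{-1/5}$, $\tilde h\to0$ and $n\tilde h^5\to\infty$.

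**(M)** $m''$ does not vanish identically on $[\delta,1-\delta]$.

Apart from (M), these are the assumptions of [B] without (1.2). The procedure is also that of [B].

*Step 1.* Let $\mathcal T=\{[\delta n]+1,\dots,[(1-\delta)n]\}$ and $\nu=|\mathcal T|$. Set $\hat Z_t=Y_t-\tilde m(t/n)$ on $\mathcal T$ and $\hat Z_t=0$ elsewhere. Put $\hat R(j)=\nu^{-1}\sum_t\hat Z_t\hat Z_{t+j}$.

*Step 2.* The Yule–Walker polynomial $\hat\Phi_p$ minimizes $\hat Q(A)=\sum_{i,j}A_iA_j\hat R(i-j)$ over polynomials $A$ of degree at most $p$ with $A_0=1$. Call the minimum $\hat\sigma_p^2$.

*Step 3.* Compute $\hat\varepsilon_t=\hat\Phi_p(L)\hat Z_t$ for those $t$ with $t,t-p\in\mathcal T$. Draw $\varepsilon_t^*$ i.i.d. from their centered empirical distribution, whose variance we call $\sigma_*^2$.

*Step 4.* Let $Z_t^*$ be the stationary solution of $\hat\Phi_p(L)Z_t^*=\varepsilon_t^*$. Compute $\hat m^*$ from $Y_t^*=\tilde m(t/n)+Z_t^*$.

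Fix $x\in(\delta,1-\delta)$, and write $T_n=N^{1/2}(\hat m-m)$ and $T_n^*=N^{1/2}(\hat m^*-\tilde m)$. Let $\Omega=\sigma^2/\Phi(1)^2$ be the long run variance and $\mu_2=\int u^2K(u)\,du$. By [B, Theorem 3.1], $T_n(x)$ converges in law to $\mathcal N(B_{as},\sigma_{as}^2)$, where

$$B_{as}=\lim N^{1/2}h^2\mu_2m''(x)/2,\qquad \sigma_{as}^2=\Omega\int K^2 .$$

We call the bootstrap *consistent* if $\sup_u|P^*[T_n^*(x)\le u]-P[T_n(x)\le u]|=o_P(1)$.

The effect of the pilot is measured by

$$b=\frac1\nu\sum_{t\in\mathcal T}\big(E\tilde m(t/n)-m(t/n)\big)^2\sim\frac{\mu_2^2\,\tilde h^4}{4(1-2\delta)}\int_\delta^{1-\delta}(m'')^2,\qquad \beta=\frac b\Omega.\tag{2.1}$$

We consider orders up to $\bar p=[(n/\tilde h^3)^{1/2}]$. By (K),

$$\bar p/\sqrt n\to\infty,\qquad \bar p\beta\to\infty,\qquad \bar p^2\beta/N\to\infty,\qquad \bar p/N\to0,\qquad N\beta\to\infty.\tag{2.2}$$

The first three relations show that $\bar p$ lies beyond every transition described below.

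## 3. Bootstrapping kernel smoothers with long autoregressions.

Let $\tau(p)=\sum_{j>p}|\phi_j|$ and $\hat K(w)=\int K(u)e^{iwu}du$. Denote the standard normal distribution function and density by $\Phi_{\mathcal N}$ and $\varphi_{\mathcal N}$. Define

$$\Theta_p(z)=1-\frac{\beta}{1+p\beta}\sum_{j=1}^pz^j,\qquad \chi(\ell)=\frac{\int\hat K(w)^2(1+\ell^2w^2)^{-1}dw}{\int\hat K(w)^2dw},$$

$$\ell_n(p)=\frac{p^2\beta}{2N},\qquad \Lambda_n(p)=(1+p\beta)^2\,\chi(\ell_n(p)).$$

The function $\chi$ is continuous, with $\chi(0)=1$ and $\chi(\ell)\asymp(1+\ell)^{-1}$.

For $0\le\ell<\infty$, let $W_\ell$ be the centered stationary Gaussian process with variance $\sigma_{as}^2$ and spectral density proportional to $\hat K(w)^2/(1+\ell^2w^2)$. Let $W_\infty$ be a random constant with law $\mathcal N(0,\sigma_{as}^2)$. The process $W_0$ is the limit of $T_n(x+\cdot\,h)-B_{as}$ in [B, Theorem 3.2].

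**Theorem 3.1.** *Assume (A1), (A2), (K) and (M). Let $\hat p\le\bar p$ be any order, possibly depending on the data, with $\tau(\hat p)=o_P(1)$.*

*(i) We have $\sigma_*^2=\sigma^2+o_P(1)$ and*

$$\sup_{|z|=1}\Big|\frac{\hat\Phi_{\hat p}(z)}{\Phi(z)\Theta_{\hat p}(z)}-1\Big|=o_P(1).$$

*(ii) We have*

$$\sup_u\Big|P^*[T_n^*(x)\le u]-\Phi_{\mathcal N}\Big(\frac{u-B_{as}}{\sigma_{as}\Lambda_n(\hat p)^{1/2}}\Big)\Big|=o_P(1).$$

*(iii) If $\ell_n(\hat p)$ tends in probability to a constant $\ell\in[0,\infty]$, then*

$$\Lambda_n(\hat p)^{-1/2}\{T_n^*(x+yh)-B_{as}\}_{|y|\le1}\Rightarrow W_\ell\quad\text{in }C[-1,1],\text{ in probability}.$$

The condition $\tau(\hat p)=o_P(1)$ holds whenever $\hat p\to\infty$ in probability.

**Corollary 3.2.** *Under the conditions of Theorem 3.1, the bootstrap is consistent if and only if $\hat p\tilde h^4=o_P(1)$. In that case it also reproduces the limit $W_0$ on $h$-neighborhoods.*

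The factor $\Theta_p$ feeds the average of the last $p$ values back into the bootstrap noise. This creates a narrow spectral peak at zero, although the innovation variance remains correctly estimated.

Once $p\beta$ is not small, the bootstrap process has the wrong scale. It retains the right shape while $p\ll(N/\beta)^{1/2}$. For $p\gg(N/\beta)^{1/2}$, the bootstrap curves on an $h$-neighborhood are asymptotically vertical translates of each other, with variance $b$.

### 3.1. Orders chosen by an information criterion.

Let $\hat p$ minimize

$$\mathrm{IC}(p)=\nu\log\hat\sigma_p^2+a_np,\qquad 0\le p\le C_n.\tag{3.1}$$

The penalty $a_n=2$ gives AIC and $a_n=\log\nu$ gives BIC. Put

$$\gamma_n=\beta\Big(\frac{\nu}{a_n-1}\Big)^{1/2},\qquad y_n=\min\{1+C_n\beta,\ \max(1,\gamma_n)\}.$$

**Theorem 3.3.** *Assume (A1), (A2), (K) and (M). Let $2\le a_n\le n^{1/4}$ and $n^{1/4}\le C_n\le\bar p$. Then $\tau(\hat p)=o_P(1)$ and*

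$$1+\hat p\beta=y_n(1+o_P(1)).$$

*The bootstrap is consistent if and only if $y_n\to1$. In particular, for AIC with $\liminf C_n/\sqrt n>0$, it is consistent if and only if*

$$\limsup_{n\to\infty}\sqrt n\,\tilde h^4\le\frac{4\Omega\sqrt{1-2\delta}}{\mu_2^2\int_\delta^{1-\delta}(m'')^2}.\tag{3.2}$$

If $\gamma_n\to\infty$ and $C_n\ge\sqrt\nu$, the theorem shows that AIC selects $\hat p\sim\sqrt\nu$ whatever the dependence of the noise.

**Remark 3.1.** The proof of $\tau(\hat p)=o_P(1)$ uses only $C_n\to\infty$ and $a_n=o(n)$. Hence every range with $C_n\to\infty$ and $C_n\tilde h^4\to0$ gives a consistent bootstrap. This includes $C_n=10\log_{10}n$ when $\tilde h\asymp n^{-1/9}$.

### 3.2. Failure of second order accuracy.

Let $k_t=K((x-t/n)/h)$ and $\hat\Omega=\sigma_*^2/\hat\Phi_p(1)^2$. Let $\hat\Omega^*$ be the same statistic computed from $(Z_t^*)_{t\in\mathcal T}$, with the same $p$. The Studentized quantities of [B, Section 3.2] are

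$$U_n=\frac{\sum_tk_tZ_t}{(\hat\Omega\sum_tk_t^2)^{1/2}},\qquad U_n^*=\frac{\sum_tk_tZ_t^*}{(\hat\Omega^*\sum_tk_t^2)^{1/2}}.$$

For Gaussian noise, the conjectured expansion [B, (3.7)] reads $P[U_n\le u]=\Phi_{\mathcal N}(u)+o(N^{-1/2})$. Assuming this expansion and its bootstrap analogue, [B, Corollary 3.5] obtains a bootstrap error $o_P(N^{-1/2})$.

**Theorem 3.4.** *Let $Z_t$ be Gaussian white noise. Assume (K) and (M), with $\tilde h\asymp n^{-1/9}$. Let $p$ be deterministic with $pn^{-2/45}\to\infty$ and $p=o(n^{4/9})$. Then $N^{1/2}p\beta\to\infty$ and, uniformly in $u$,*

$$P[U_n\le u]=\Phi_{\mathcal N}(u)+u\varphi_{\mathcal N}(u)\,p\beta+o(p\beta),\qquad P^*[U_n^*\le u]=\Phi_{\mathcal N}(u)+o_P(p\beta).$$

For example, $p=[n^{1/10}]$ satisfies (1.2). The bootstrap error is then of exact order $n^{-31/90}$, whereas $N^{-1/2}\asymp n^{-36/90}$.

## 4. Consequences for confidence intervals.

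Let $q_\alpha^*$ be the bootstrap $\alpha$-quantile of $T_n^*(x)$. The interval of [B, (4.1)] is

$$I_n=[\hat m(x)-N^{-1/2}q^*_{1-\alpha/2},\ \hat m(x)-N^{-1/2}q^*_{\alpha/2}].$$

**Corollary 4.1.** *Assume the conditions of Theorem 3.3 and $\tilde h=o(n^{-1/20})$. With $z_\alpha=\Phi_{\mathcal N}^{-1}(1-\alpha/2)$,*

$$|I_n|=2z_\alpha\sigma_{as}N^{-1/2}y_n(1+o_P(1)),\qquad P[m(x)\in I_n]=2\Phi_{\mathcal N}(z_\alpha y_n)-1+o(1).$$

Take $\tilde h\asymp n^{-1/9}$. For AIC with $\sqrt n\le C_n\le\bar p$ we get $y_n\asymp n^{1/18}$. For $C_n=[\sqrt n/\log n]$, which meets Shibata's condition, both AIC and BIC select $\hat p\sim C_n$, and $y_n\asymp n^{1/18}/\log n$. In each case the coverage tends to one at every nominal level, for every trend and noise process satisfying our assumptions. The selected orders violate (1.2), so there is no conflict with the consistency theorem of [B].

**Remark 4.1.** The inconsistency disappears if Step 1 uses a separate, smaller bandwidth $h_0$, an option mentioned for variance estimation in [B, Section 5.1.1]. Our proofs treat Steps 1 and 4 separately. Hence Theorems 3.1 and 3.3 remain true with $h_0$ in place of $\tilde h$ in $\beta$, $\bar p$ and (3.2), provided that $h_0\to0$ and $nh_0^5\to\infty$. With $h_0=n^{-1/6}$, the AIC bootstrap is consistent for every diverging range $C_n\le n^{3/4}$ and every pilot allowed by (K).

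## 5. Numerical illustration.

In the simulations of [B], the intervals become markedly longer as $\tilde h$ grows. We compare our formulas with the four ordinary bootstrap entries for model (T1, N1) and $n=512$ in [B, Table 6]. There $\nu=461$, $\Omega\approx5.21$, $C_n=27>\sqrt\nu$, and the nominal level is 90%.

The comparison is heuristic. The kernel used there is Gaussian, and we approximate $b$ by the contribution of the trend's Gaussian peak, ignoring edge effects:

$$b\approx\frac{25\sqrt\pi s^2}{0.9}\Big(\frac1s-\frac2{(s^2+\tilde h^2/2)^{1/2}}+\frac1{(s^2+\tilde h^2)^{1/2}}\Big),\qquad s^2=\frac1{200}.$$

The ideal length is $2z_\alpha\sigma_{as}N^{-1/2}$. The predicted length multiplies it by $\Lambda_n(p)^{1/2}$ at $p=(y_n-1)/\beta$.

| $h$ | $\tilde h$ | $\sqrt\nu\beta$ | Ideal length | Predicted length | Length in [B] |
|---|---|---|---|---|---|
| 0.0126 | 0.044 | 0.3 | 1.6 | 1.6 | 1.33 |
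| 0.0253 | 0.065 | 0.8 | 1.1 | 1.1 | 1.37 |
| 0.0253 | 0.130 | 3.7 | 1.1 | 3.2 | 2.90 |
| 0.0505 | 0.190 | 6.0 | 0.8 | 3.6 | 3.39 |

The threshold $\sqrt\nu\beta=1$ separates the two long intervals from the other two, and the predicted inflation has about the reported size.

## 6. Proofs.

Write $\Psi=1/\Phi=\sum\psi_jz^j$. By (A2) and Wiener's lemma, $\sum j|\psi_j|<\infty$. Put $\rho(j)=\sum_k\psi_k\psi_{k+|j|}$, $R=\sigma^2\rho$ and $\Gamma_p=(R(i-j))_{i,j=1}^p$. The eigenvalues of $\Gamma_p$ are bounded away from zero and infinity. Let $\Phi_p$ be the Yule–Walker polynomial of $R$, with prediction variance $\sigma_p^2$, and let $\Phi^{(p)}=\sum_{j\le p}\phi_jz^j$.

We identify $u\in\mathbb R^p$ with $\sum_{j=1}^pu_jz^j$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to coefficients, while $\|\cdot\|_{L^q}$ and $\|\cdot\|_\infty$ refer to the unit circle. Positive constants $c,C$ do not depend on $n$ or $p$. We use three groups of classical facts.

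**(F1)** For $1<q<\infty$, a finite Toeplitz matrix with symbol $g$ has $L^q$ operator norm at most $C_q\|g\|_\infty$ (M. Riesz). A trigonometric polynomial $u$ of degree $p\ge1$ satisfies $\|u'\|_\infty\le p\|u\|_\infty$ (Bernstein) and $\|u\|_\infty\le C_qp^{1/q}\|u\|_{L^q}$ (Nikolskii). See Zygmund (1959) and DeVore and Lorentz (1993).

**(F2)** Baxter's (1962) inequality states that $\|\Phi_p-\Phi\|_1\le C\tau(p)$. The formula of Gohberg and Semencul (1972) states that $\Gamma_p^{-1}=\sigma_p^{-2}(L_1L_1'-L_2L_2')$. Here $L_1,L_2$ are lower triangular Toeplitz matrices whose first columns are the coefficients of $\Phi_p$ with indices $0,\dots,p-1$ and $p,\dots,1$, respectively. Together with (F1), these show that $\Gamma_p^{-1}$ is bounded uniformly in $p$, both on $\ell^1$ and on $L^q$.

**(F3)** For martingale differences $D_t$ and $q\ge2$, Burkholder (1973) gives

$$E\Big|\sum D_t\Big|^q\le C_q\Big\{E\Big(\sum E[|D_t|^2\mid\mathcal F_{t-1}]\Big)^{q/2}+\sum E|D_t|^q\Big\}.$$

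We begin by isolating the constant in the residual autocovariances. Put

$$\xi(l)=\nu^{-1}\sum_{t,t+l\in\mathcal T}\varepsilon_t\varepsilon_{t+l},\qquad S=\rho*\xi-R,$$

where $*$ is convolution on $\mathbb Z$. The variables $\xi(l)$, $l\ge1$, are centered and uncorrelated, with variances $\sigma^4(\nu-l)_+/\nu^2$.

**Lemma 6.1.** *There is a random variable $\hat b=b(1+o_P(1))$ such that*

$$\hat R(j)=R(j)+\hat b+S(j)+\eta(j),\qquad|j|\le\bar p,$$

*where*

$$\sum_{|j|\le\bar p}|\eta(j)|=o_P(1),\qquad\max_{|j|\le\bar p}|\eta(j)|=o_P(n^{-1/2}),\tag{6.1}$$

$$\Big\|\sum_{|j|\le\bar p}S(j)z^j\Big\|_\infty=O_P(n^{-2/25}).\tag{6.2}$$

**Proof.** Let $d=m-E\tilde m$ and $v=\tilde m-E\tilde m$. Riemann approximation shows that $E\tilde m$ differs from the convolution $K_{\tilde h}*m$ by $O((n\tilde h)^{-1})$, and that their derivatives differ by $O((n\tilde h^2)^{-1})$. Thus, uniformly on $[\delta,1-\delta]$,

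$$d=-\tfrac12\mu_2\tilde h^2m''+o(\tilde h^2),\qquad d'=O(\tilde h),$$

$$Ev^2=O((n\tilde h)^{-1})=o(\tilde h^4),\qquad E(v')^2=O((n\tilde h^3)^{-1})=o(\tilde h^2).$$

This proves (2.1). Write $\hat Z=\zeta+e$, where $\zeta_t=Z_t1_{\mathcal T}(t)$ and $e_t=(d-v)(t/n)1_{\mathcal T}(t)$. Then $\hat b=\nu^{-1}\sum e_t^2=b(1+o_P(1))$. Moreover, $Ee_t^2\le C\tilde h^4$, and

$$E(e_{t+1}-e_t)^2\le C\tilde h^2n^{-2}\qquad(t,t+1\in\mathcal T).\tag{6.3}$$

The remainder $\eta$ has three parts, and we check (6.1) for each.

*Autocovariances of $e$.* We have $\hat b-\nu^{-1}\sum e_te_{t+j}=(2\nu)^{-1}\sum_{t\in\mathbb Z}(e_{t+j}-e_t)^2$. The last sum is at most $\bar p^2\sum_{t,t+1\in\mathcal T}(e_{t+1}-e_t)^2$ plus the sum of $e_t^2$ over the first and last $\bar p$ points of $\mathcal T$. Uniformly in $j$, this part is therefore

$$O_P(\bar p^2\tilde h^2n^{-2}+\bar p\tilde h^4n^{-1})=O_P\big((n\tilde h)^{-1}+\tilde h^{5/2}n^{-1/2}\big).$$

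Multiplication by $\bar p$ gives $O_P((n\tilde h^5)^{-1/2}+\tilde h)=o_P(1)$. Since $\bar p\ge\sqrt n$, both bounds in (6.1) follow.

*Cross terms.* Let $X(j)=\nu^{-1}\sum e_t\zeta_{t+j}$. By (6.3), the total variation of $e$ is $O_P(\tilde h)$. By the inequalities of Doob and Minkowski, the largest partial sum of $\zeta$ is $O_P(\sqrt n)$. Summation by parts gives $\max_j|X(j)|=O_P(\tilde hn^{-1/2})$.

The contribution of $d$ to $\nu X(j)$ is centered, with variance $O(n\tilde h^4)$. The contribution of $v$ is a quadratic form in $Z$, whose matrix has entries $O((n\tilde h)^{-1})$ and squared Frobenius norm $O(\tilde h^{-1})$. By (A1) and the summability of $\psi$, its mean and variance are both $O(\tilde h^{-1})$. Hence

$$\sum_{|j|\le\bar p}E|X(j)|\le C\bar p\big(\tilde h^2n^{-1/2}+(n\tilde h)^{-1}\big)\le C\big(\tilde h^{1/2}+(n\tilde h^5)^{-1/2}\big)\to0.$$

*End effects.* The sequence $\zeta^\circ=\Psi(L)(\varepsilon1_{\mathcal T})$ satisfies $\nu^{-1}\sum_t\zeta_t^\circ\zeta^\circ_{t+j}=R(j)+S(j)$. Also,

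$$\zeta_t-\zeta_t^\circ=\sum_k\psi_k\varepsilon_{t-k}\{1_{\mathcal T}(t)-1_{\mathcal T}(t-k)\},$$

so that $\sum_t\{E(\zeta_t-\zeta_t^\circ)^2\}^{1/2}\le2\sigma\sum k|\psi_k|$. The sample autocovariances of $\zeta$ and $\zeta^\circ$ thus differ by $O(n^{-1})$ in absolute mean at each lag. They differ by $O_P(n^{-3/4})$ uniformly, because both sequences have maximum $O_P(n^{1/4})$. This completes the proof of (6.1).

For (6.2), write the polynomial at $z=e^{i\lambda}$ as

$$\sum_k\rho(k)e^{ik\lambda}\sum_{l:\,|l+k|\le\bar p}\{\xi(l)-\sigma^21_{l=0}\}e^{il\lambda}.$$

Lag zero contributes $O_P(n^{-1/2})$. Let $\bar\varepsilon_t$ be $\varepsilon_t1\{|\varepsilon_t|\le n^{1/4}\}$ minus its mean, which is $O(n^{-3/4})$. With probability tending to one, no innovation in $\mathcal T$ is truncated. Replacing $\varepsilon$ by $\bar\varepsilon$ then changes the $\xi(l)$ by $O_P(n^{-5/4})$ uniformly. This is negligible, since $\bar p=o(n^{4/5})$.

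Take $q=40$, so that $E|\bar\varepsilon_t|^q\le Cn^{q/4-1}$. For an interval $J$ of at most $2\bar p+1$ positive lags, put $V_t=\sum_{l\in J,\,t-l\in\mathcal T}e^{il\lambda}\bar\varepsilon_{t-l}$. Two applications of (F3) give

$$(E|V_t|^q)^{1/q}\le C(\bar p^{1/2}+n^{1/4})\le Cn^{2/5},\qquad\Big(E\Big|\nu^{-1}\sum_{t\in\mathcal T}\bar\varepsilon_tV_t\Big|^q\Big)^{1/q}\le Cn^{-1/10}.$$

Negative lags are handled by symmetry. By Minkowski's inequality in $k$ and Fubini's theorem, the remaining polynomial has $L^q$ norm $O_P(n^{-1/10})$. Nikolskii's inequality costs a factor $O(n^{1/50})$, which gives (6.2). ∎

Set $G(j)=\hat R(j)-\hat b$ and $G_p=(G(i-j))_{i,j=1}^p$. Define $Q_G$ and $Q_R$ like $\hat Q$, with $G$ and $R$ in place of $\hat R$. By Lemma 6.1,

$$Q_G(A)=Q_R(A)(1+o_P(1))\quad\text{uniformly over polynomials of degree at most }\bar p.\tag{6.4}$$

We work on the event that $Q_G$ is positive definite, whose probability tends to one. Let $A_p$ be the Yule–Walker polynomial of $G$, and put $s_p^2=Q_G(A_p)$ and $\kappa_p=\mathbf 1'G_p^{-1}\mathbf 1$, with $\kappa_0=0$. For $u\in\mathbb R^p$,

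$$\hat Q(A_p+u)=s_p^2+u'G_pu+\hat b\,(A_p(1)+\mathbf 1'u)^2 .$$

Minimizing over $u$ gives the exact identities

$$\hat\Phi_p=A_p-\frac{\hat bA_p(1)}{1+\hat b\kappa_p}G_p^{-1}\mathbf 1,\qquad\hat\sigma_p^2=s_p^2+\frac{\hat bA_p(1)^2}{1+\hat b\kappa_p}.\tag{6.5}$$

**Lemma 6.2.** *Uniformly in $p\le\bar p$,*

$$\|A_p-\Phi\|_\infty\le C\tau(p)+o_P(1),\qquad\|G_p^{-1}\mathbf 1-\Omega^{-1}\mathbf 1\|_2\le C+o_P(\sqrt p),$$

*and $1+\hat b\kappa_p=(1+p\beta)(1+o_P(1))$.*

**Proof.** Let $\tilde A_p$ be the Yule–Walker polynomial of $R+\eta$. By (F2), (6.1) and a Neumann series in $\ell^1$, we have $\|\tilde A_p-\Phi_p\|_1=o_P(1)$. By (F1), (F2), Lemma 6.1 and a Neumann series in $L^{40}$, the matrices $G_p^{-1}$ are uniformly bounded on $L^{40}$ with probability tending to one. The Yule–Walker equations give

$$G_p(A_p-\tilde A_p)=-\big((S*\tilde A_p)(i)\big)_{i=1}^p .$$

By (F1) and (6.2), $\|A_p-\tilde A_p\|_{L^{40}}=O_P(n^{-2/25})$. Therefore $\|A_p-\tilde A_p\|_\infty=O_P(n^{-3/50})$, and Baxter's inequality yields the first claim.

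Next, $\|\Gamma_p\mathbf 1-\Omega\mathbf 1\|_2\le\sum_j|jR(j)|<\infty$. The second claim follows from (6.4) and the identity $G_p^{-1}\mathbf 1-\Omega^{-1}\mathbf 1=\Omega^{-1}G_p^{-1}(\Omega\mathbf 1-G_p\mathbf 1)$.

The second claim implies $|\kappa_p-p/\Omega|\le C\sqrt p+o_P(p)$. Since $\beta\sqrt p\le\sqrt\beta(1+p\beta)$, the third claim follows. ∎

**Proof of Theorem 3.1(i).** There is a deterministic sequence $r_n$ with $\tau(r_n)\to0$ and $P[\hat p\ge r_n]\to1$. All estimates below are uniform in $r_n\le p\le\bar p$.

Let $z=e^{i\lambda}$ with $|\lambda|\le\pi$, and put

$$\theta=\frac{p\beta}{1+p\beta},\qquad D(z)=\frac1p\sum_{j=1}^pz^j,\qquad\omega=\min(1,p|\lambda|).$$

For $p\ge1$ we have $|1-D(z)|\asymp\omega$. The upper bound is immediate. For the lower bound, use the imaginary part if $p|\lambda|\le1$ and the real part if $1\le p|\lambda|\le2\pi$. In the remaining case, $|D|\le\pi/(p|\lambda|)\le1/2$. As $\Theta_p=(1-\theta)+\theta(1-D)$ and $\operatorname{Re}(1-D)\ge0$, it follows that

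$$|\Theta_p(z)|\asymp1-\theta+\omega.\tag{6.6}$$

If $p\le\beta^{-1/2}$, then $\|\Theta_p-1\|_1=o(1)$ and $\|\hat bG_p^{-1}\mathbf 1\|_1=O_P(p\beta)=o_P(1)$. The factorization then follows from (6.5) and Lemma 6.2.

Now let $p>\beta^{-1/2}$, so that $p\to\infty$. Put $\hat D=G_p^{-1}\mathbf 1/\kappa_p$ and $\hat\theta=\hat b\kappa_p/(1+\hat b\kappa_p)$. Then $\hat D(1)=D(1)=1$. Lemma 6.2 gives $\|\hat D-D\|_1=o_P(1)$ and $1-\hat\theta=(1-\theta)(1+o_P(1))$. Compare

$$\hat\Phi_p(z)=A_p(1)(1-\hat\theta)+\hat\theta A_p(1)(1-\hat D(z))+\{A_p(z)-A_p(1)\}$$

with

$$\Phi(z)\Theta_p(z)=\Phi(1)(1-\theta)+\theta\Phi(1)(1-D(z))+\{\Phi(z)-\Phi(1)\}-\theta\{\Phi(z)-\Phi(1)\}D(z).$$

The first terms differ by $o_P(1-\theta)$. The second terms differ by $o_P(\omega)$, because $|\hat D(z)-D(z)|\le2\omega\|\hat D-D\|_1$.

The third terms also differ by $o_P(\omega)$. Indeed, Bernstein's inequality applies to $A_p-\Phi^{(p)}$, whose supremum norm is $o_P(1)$. The tail of $\Phi$ contributes at most $\min(2\tau(p),C|\lambda|)=o(\omega)$.

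The last term is at most $C|\lambda|\min(1,(p|\lambda|)^{-1})=C\omega/p$. The total difference is $o_P(1-\theta+\omega)$, and (6.6) proves the factorization.

For the innovations, write

$$\hat\varepsilon_t-\varepsilon_t=(\hat\Phi_p-\Phi^{(p)})(L)\hat Z_t+\Phi^{(p)}(L)e_t-\sum_{j>p}\phi_jZ_{t-j}.$$

The last two terms have empirical mean squares $O_P(b)$ and $O_P(\tau(r_n)^2)$. Up to a factor $1+o(1)$, that of the first is at most

$$\hat Q(\hat\Phi_p-\Phi^{(p)})=\hat Q(\Phi^{(p)})-\hat\sigma_p^2=o_P(1).$$

Here we used (6.4), which gives $\hat Q(\Phi^{(p)})=\sigma^2+o_P(1)$ and $\hat\sigma_p^2\ge s_p^2\ge\sigma^2-o_P(1)$. Since $\bar p=o(n)$, the law of large numbers shows that the law of $\varepsilon_t^*$ converges to that of $\varepsilon_t$, weakly and with second moments, in probability. ∎

**Proof of Theorem 3.1(ii) and (iii).** Let $k_t(y)=K((x-t/n)/h+y)$.

*The mean.* The autoregression plays no role here [cf. B, (6.9)]. Define

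$$\mathcal Bg(y)=N^{-1/2}\sum_tk_t(y)g(t/n)-N^{1/2}g(x+yh).$$

Then $E^*T_n^*(x+yh)=\mathcal B\tilde m(y)$. Taylor expansion and Riemann approximation give $\mathcal Bm\to B_{as}$ uniformly, and

$$|\mathcal Bg|+|(\mathcal Bg)'|\le C\sup\{N^{-1/2}(|g|+|g'|)+|g''|\},$$

where the supremum is over a $Ch$-neighborhood of $x$.

Apply this bound to the $O(n\tilde h)$ relevant weight functions of $\tilde m$. It shows that $\mathcal Bv$ and its derivative have variance $O((n\tilde h^5)^{-1})$, so $\sup_y|\mathcal Bv|=o_P(1)$. It also shows that $\mathcal B(K_{\tilde h}*m-m)\to0$. The Riemann error $E\tilde m-K_{\tilde h}*m$ contributes $O(N^{1/2}/(n\tilde h))$. Hence $\sup_y|\mathcal B\tilde m-B_{as}|=o_P(1)$.

*The covariance.* Put $H_y(w)=N^{-1}\sum_tk_t(y)e^{iw(t-nx)/N}$. Then $H_y(w)\to\hat K(w)e^{iwy}$ locally uniformly. For $|w|\le\pi N$, summation by parts gives

$$|H_y(w)|\le\frac C{1+w^2},\qquad|H_y(w)-H_{y'}(w)|\le\frac{C|y-y'|}{1+|w|}.\tag{6.7}$$

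The bootstrap covariance at $y$ and $y'$ equals

$$\frac{\sigma_*^2}{2\pi}\int_{-\pi N}^{\pi N}\frac{H_y(w)\overline{H_{y'}(w)}}{|\hat\Phi_p(e^{iw/N})|^2}\,dw.\tag{6.8}$$

Write $\ell=\ell_n(p)$. Since $\bar p/N\to0$, for $|w|\le M$ we have

$$(1+p\beta)\Theta_p(e^{iw/N})=1+\beta\sum_{j=1}^p(1-e^{ijw/N})=(1-i\ell w)(1+o(1)).$$

For all $|w|\le\pi N$, (6.6) gives

$$(1+p\beta)|\Theta_p(e^{iw/N})|\ge c\{1+\ell\min(1,|w|)\}.\tag{6.9}$$

Insert part (i) into (6.8) and divide by $\Lambda_n(p)\asymp(1+p\beta)^2/(1+\ell)$. By (6.7) and (6.9), the region $|w|>M\ge1$ contributes $O_P(M^{-3})$. On $|w|\le M$ the approximation errors contribute $o_P(1)$, because $\int_{-M}^M(1+\ell^2w^2)^{-1}dw\le C_M/(1+\ell)$. The normalized covariance is therefore

$$\sigma_{as}^2\,\frac{\int\hat K(w)^2\cos(w(y-y'))(1+\ell^2w^2)^{-1}dw}{\int\hat K(w)^2(1+\ell^2w^2)^{-1}dw}+o_P(1).\tag{6.10}$$

The main term is the covariance of $W_\ell$. It is continuous in $\ell$ and tends to $\sigma_{as}^2$ as $\ell\to\infty$.

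*Normality and tightness.* The centered statistic divided by $\Lambda_n(p)^{1/2}$ has the form $\sum_sc_s(y)\varepsilon_s^*$, with $\sum c_s^2=O_P(1)$. Differencing the coefficients inserts $|1-e^{iw/N}|^2\le w^2/N^2$ into (6.8). By (6.7) and (6.9), $\sum(c_{s+1}-c_s)^2=O_P(N^{-2})$. Thus

$$\max_sc_s^2\le\sum_s|c_{s+1}^2-c_s^2|=O_P(N^{-1}).$$

Together with the convergence of the innovation law and its second moment, this verifies Lindeberg's condition, also for linear combinations over finitely many $y$. By (6.10), we obtain (ii) and the finite-dimensional convergence in (iii).

The second bound in (6.7), with (6.9), shows that the normalized increments have bootstrap variance at most $O_P(1)|y-y'|^2$. This implies tightness [Billingsley (1968), Theorem 12.3]. ∎

**Proof of Corollary 3.2.** By Theorem 3.1(ii), consistency is equivalent to $\Lambda_n(\hat p)\to1$ in probability. We have $\ell_n(p)=(p\beta)^2/(2N\beta)$ and $N\beta\to\infty$. Hence $\Lambda_n(p)=(1+p\beta)^2(1+o(1))$ uniformly for $p\beta\le M$, while $\Lambda_n(p)\ge c\min(M^2,N\beta)$ for $p\beta>M$. Taking $M$ large proves the equivalence. The last assertion is Theorem 3.1(iii) with $\ell=0$. ∎

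To analyze the criterion (3.1), we need the gain in fit that is due to sampling error alone.

**Lemma 6.3.** *There is a random variable $\bar s^2=\sigma^2+o_P(1)$ such that, uniformly in $n^{1/4}\le p\le\bar p$,*

$$s_p^2=\bar s^2-\sigma^2p/\nu+o_P\big((p+\sqrt n)/n\big).$$

**Proof.** Put $g_p(i)=\sum_{j\le p}\phi_jG(i-j)$ for $1\le i\le p$. Then

$$s_p^2=Q_G(\Phi^{(p)})-g_p'G_p^{-1}g_p .$$

Take $\bar s^2=Q_G(\Phi^{(\bar p)})$. By (A2), $\tau(p)=o(n^{-1/4})$ in our range, so $Q_R(\Phi^{(p)})=\sigma^2+O(\tau(p)^2)=\sigma^2+o(n^{-1/2})$. The contribution of $S+\eta$ to $Q_G(\Phi^{(p)})-\bar s^2$ is bounded by

$$2\sum_{n^{1/4}<i\le\bar p}\ \sum_{j\le\bar p}|\phi_i\phi_j|\,|(S+\eta)(i-j)|=o_P(n^{-1/2}),$$

by (6.1) and $E|S(j)|\le Cn^{-1/2}$. Hence $Q_G(\Phi^{(p)})=\bar s^2+o_P(n^{-1/2})$.

Since $\Phi\Psi=1$, we have $\sum_{j\ge0}\phi_j(R+S)(i-j)=\sum_{k\ge0}\psi_k\xi(i+k)$. Let $g_p^\circ$ be the vector of these values for $1\le i\le p$. As $\|\xi\|_2=O_P(1)$,

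$$\|g_p-g_p^\circ\|_2\le\tau(p)\|\rho\|_1\|\xi\|_2+C\sqrt p\max|\eta|=o_P\big(\{(p+\sqrt n)/n\}^{1/2}\big).$$

Let $\xi_+=(\xi(l))_{l\ge1}$, and let $\Pi_p$ be the orthogonal projection in $\ell^2$ onto the span of $z\Psi,\dots,z^p\Psi$. The Gram matrix of these vectors is $\Gamma_p/\sigma^2$, so $(g_p^\circ)'\Gamma_p^{-1}g_p^\circ=\sigma^{-2}\|\Pi_p\xi_+\|_2^2$. By (6.4), it remains to show that, uniformly in our range,

$$\nu\|\Pi_p\xi_+\|_2^2=\sigma^4p\,(1+o_P(1)).\tag{6.11}$$

Let $\Pi_p^\circ$ be the projection onto the span of $z,\dots,z^p$. For $1\le l\le p$, the vector $z^l\Phi^{(p-l)}\Psi$ lies in the range of $\Pi_p$ and is within $C\tau(p-l)$ of $z^l$. Both projections have rank $p$. Hence the squared Hilbert–Schmidt norm of their difference is

$$2\sum_{l=1}^p\|z^l-\Pi_pz^l\|_2^2\le C\sum_k\tau(k)^2<\infty.$$

It follows that $E\,\nu\|(\Pi_p-\Pi_p^\circ)\xi_+\|_2^2\le C$.

The variable $\nu\|\Pi_p^\circ\xi_+\|_2^2=\nu\sum_{l=1}^p\xi(l)^2$ has mean $\sigma^4p(1+o(1))$. Every fourth joint cumulant of the $\xi(l)$, $l\ge1$, is $O(n^{-3})$. Indeed, only the $O(n)$ quadruples of index pairs that are connected by overlaps contribute, and each contribution is bounded by (A1). The variance of $\nu\sum_{l=1}^p\xi(l)^2$ is therefore $O(p+p^2/n)=O(p)$.

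For fixed $\epsilon>0$ and large $n$, the relative error in (6.11) thus exceeds $\epsilon$ with probability at most $C_\epsilon/p$. Sum this bound over a geometric grid of ratio $1+\epsilon$ between $n^{1/4}$ and $\bar p$, including the endpoints. The sum tends to zero. Since $\|\Pi_p\xi_+\|_2$ is nondecreasing in $p$ and $\epsilon$ is arbitrary, (6.11) follows. ∎

**Proof of Theorem 3.3.** For fixed $p$, $\hat\sigma_p^2\to\sigma_p^2$ in probability. If $\tau(p)>0$, then $\sigma_{p'}^2<\sigma_p^2$ for some fixed $p'$, and so $P[\hat p=p]\to0$. Hence $\tau(\hat p)=o_P(1)$. Choose $r_n$ as in the proof of Theorem 3.1, with $r_n\le p_0=\lceil n^{1/4}\rceil$.

By (6.5) and Lemmas 6.2 and 6.3, uniformly in $p_0\le p\le\bar p$,

$$\hat\sigma_p^2=\bar s^2+\sigma^2\Big(\frac\beta{1+p\beta}-\frac p\nu\Big)+o_P\Big(\frac\beta{1+p\beta}+\frac{p+\sqrt n}n\Big).$$

For $r_n\le p<p_0$ the same relation holds with "$\ge$", because $s_p^2\ge s_{p_0}^2$.

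Let $F(y)=y+\gamma_n^2/y$, and note that $\beta\sqrt n/(a_n-1)\le C\gamma_n\le CF(y)$. Taking logarithms in the last display gives

$$1+\frac\beta{a_n-1}\{\mathrm{IC}(p)-\nu\log\bar s^2\}=F(1+p\beta)(1+o_P(1)),\tag{6.12}$$

again with "$\ge$" for $r_n\le p<p_0$.

Let $p^\circ$ be the integer in $[p_0,C_n]$ nearest to $(y_n-1)/\beta$. We claim that $1+p^\circ\beta\sim y_n$. This is clear if $(y_n-1)/\beta\ge p_0$. Otherwise $cn^{3/8}\beta\le\gamma_n<1+p_0\beta$. This forces $p_0\beta\to0$, so both sides tend to one.

Since $\mathrm{IC}(\hat p)\le\mathrm{IC}(p^\circ)$, (6.12) now yields

$$F(1+\hat p\beta)\le F(y_n)(1+o_P(1)).$$

We have $F(y)=2\gamma_n\cosh\log(y/\gamma_n)$, and $y_n$ is the point of $[1,1+C_n\beta]$ closest to $\gamma_n$. Also, $\cosh(s+t)\ge\cosh s\cosh t$ when $st\ge0$. Hence $F(y)\ge F(y_n)\cosh\log(y/y_n)$ on that interval. Therefore $(1+\hat p\beta)/y_n\to1$ in probability.

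By Corollary 3.2, consistency is equivalent to $y_n\to1$. For AIC with $C_n\ge c\sqrt n$, this means $\limsup\sqrt\nu\beta\le1$, which is (3.2) by (2.1). ∎

**Proof of Corollary 4.1.** By Theorem 3.3,

$$\ell_n(\hat p)=O_P\Big(\frac{1+n\beta^2}{N\beta}\Big)=o_P(1),$$

because $\beta/h\to0$. Theorem 3.1(ii) shows that the two bootstrap quantiles are $B_{as}\pm z_\alpha\sigma_{as}y_n(1+o_P(1))$. Both claims follow, the second from the limit law of $T_n(x)$. ∎

**Proof of Theorem 3.4.** Here $b=\sigma^2\beta\asymp n^{-4/9}$. Put $\vartheta=p\beta$, so that $\vartheta\to0$, $\beta=o(\vartheta)$ and $N^{-1/2}=o(\vartheta)$.

*A deterministic calculation.* Suppose that a sequence $(x_t)_{t\in\mathcal T}$ with sample autocovariances $r(j)$ satisfies

$$\begin{gathered}\max|x_t|=O(\log n),\qquad\nu^{-1}\sum x_t=O(\beta^{1/2}),\\ r(0)=\sigma^2+O(\beta),\qquad\max_{1\le j\le p}|r(j)-\sigma^2\beta|=o(\beta).\end{gathered}\tag{6.13}$$

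The off-diagonal absolute row sums of its Yule–Walker matrix are $O(\vartheta)$. Hence all $p$ fitted coefficients equal $-\beta(1+o(1))$, uniformly, and the fitted prediction variance is $\sigma^2+O(\beta)$. Omitting the end residuals changes this variance by $O(pn^{-1}\log^2n)=o(\beta)$, and centering changes it by $O(\beta)$. The resulting estimate of $\Omega^{1/2}$ is therefore

$$\sigma\{1+\vartheta+o(\vartheta)\}.\tag{6.14}$$

*A moment bound.* Consider a linear process whose filter has $\ell^1$ norm at most 2. Suppose that its innovations are centered and i.i.d., with $L^q$ norms $O(\log n)$ for every $q$. Expand its sample mean and sample autocovariances in the innovations. By (F3) and Minkowski's inequality, each deviates from its expectation by $O(n^{-1/2}\log^2n)$ in every $L^q$. By Markov's inequality, all these deviations are at most $n^{-0.46}=o(\beta)$, outside an event of probability $O(n^{-1})$.

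*The original statistic.* The variables $Z_t$ and $v(t/n)$, the increments of the latter, and the partial sums of $Z$ are Gaussian. Outside an event of probability $O(n^{-1})$, each is at most $C\sqrt{\log n}$ times its standard deviation. The calculations in Lemma 6.1 then give

$$\nu^{-1}\sum e_te_{t+j}=b(1+o(1)),\qquad X(j)=O\big(\tilde h(\log n/n)^{1/2}\big)=o(\beta),$$

uniformly in $|j|\le p$. With the moment bound for $Z$, this shows that $\hat Z$ satisfies (6.13), with deterministic bounds, outside an event of probability $O(n^{-1})$. The variable $U_n\hat\Omega^{1/2}/\sigma$ is exactly standard normal, so (6.14) gives the first expansion.

*The bootstrap statistic.* Condition on data satisfying (6.13). Then $\|\hat\Phi_p-1\|_1=O(\vartheta)$, $\|1/\hat\Phi_p\|_1\le2$ and $|\varepsilon_t^*|=O(\log n)$. A Yule–Walker fit reproduces the first $p$ autocorrelations. The autocovariances of $Z^*$ therefore satisfy

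$$R^*(j)=\hat R(j)\sigma_*^2/\hat\sigma_p^2=\hat R(j)(1+O(\beta)),\qquad|j|\le p.$$

By the moment bound, $Z^*$ also satisfies (6.13) outside an event of bootstrap probability $O(n^{-1})$. Thus $(\hat\Omega^*)^{1/2}$ has the form (6.14).

The autoregressive recursion gives $\sum_{j>p}|R^*(j)|\le C\vartheta\sum_{j\ge1}|R^*(j)|$, and hence $\sum_{j>p}|R^*(j)|=O(\vartheta^2)$. Since $\sum k_tk_{t+j}/\sum k_t^2=1+O(p/N)$ for $|j|\le p$,

$$\operatorname{Var}^*\Big(\sum k_tZ_t^*\Big)=\sigma^2\{1+2\vartheta+o(\vartheta)\}\sum k_t^2 .$$

So, outside the exceptional event, $U_n^*$ equals the exactly standardized sum times $1+o(\vartheta)$.

That sum is linear in the $\varepsilon_s^*$, and the absolute cubes of its coefficients sum to $O(N^{-1/2})$ by Young's inequality. Also $E^*|\varepsilon_s^*|^3\le C\nu^{-1}\sum|\hat Z_t|^3=O_P(1)$. By the Berry–Esseen theorem, its distribution function is within $O_P(N^{-1/2})=o_P(\vartheta)$ of $\Phi_{\mathcal N}$. This proves the second expansion. ∎
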